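# Exact Rate Exponents for Penalized Classification over Rectangular Partitions and Triangulations

Claude

*Autonomous unpublished manuscript*

## Abstract

A polynomial-decorated tree partitions the feature space and fits a polynomial decision rule in each cell. For Bayes boundaries of Hölder smoothness $\gamma$ in dimension $d$, Scott and Nowak obtained the rate exponent $\gamma/(2\gamma+d-2)$. They left open whether a sharper analysis, or triangulations in place of rectangles, would reach the minimax rate. We settle both questions for rules that minimize empirical error plus a penalty that ignores the labels and the leaf polynomials. If $\gamma>1$ and $d\ge3$, their exponent is the best possible for rectangles. If $\gamma>2$ and $d\ge4$, the best exponent for triangulations is $\gamma/(2\gamma+d-3)$, which is again below minimax. In all other cases triangulations are near-minimax. The lower bounds apply to partitions with at most $n^{1-\beta}$ cells, where $\beta$ is the exponent in question, and hold even for penalties designed with knowledge of the distribution. For cells bounded by a fixed number of degree $q$ polynomial graphs with bounded coefficients, we attain the exponent $\gamma/(2\gamma+d-1-\min\{q+1,\gamma,d-1\})$. No penalty improves on it for both the excess risk and the generalization gap.

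## 1 Introduction

Scott and Nowak [1] introduced the *polynomial-decorated dyadic classification tree* (PDCT), a pruned dyadic partition with a polynomial classifier at every leaf. When the Bayes decision boundary is locally a Hölder-$\gamma$ graph, they bounded its excess risk by $O((\log n/n)^{\gamma/(2\gamma+d-2)})$, where $n$ is the sample size. With no margin assumption, the minimax exponent for such boundaries is

$$\beta^*=\min\{\gamma/(\gamma+d-1),\ 1/2\};$$

see Mammen and Tsybakov [2] and Tsybakov [3] for the lower bounds. The two exponents differ whenever $\gamma>1$ and $d\ge3$. The conclusion of [1] offers two possible explanations. The analysis might be loose, or rectangles might be inadequate, in which case adaptive triangulations might be the remedy.

This paper shows that the exponent of [1] is tight, and that triangulations are only a partial remedy. We allow any family of partitions and any penalty that ignores the labels and the leaf polynomials. Subject to a bound on the number of cells, no such rule with rectangular cells improves on the PDCT exponent. With simplices, the minimax exponent is reached if and only if $\gamma\le2$ or $d\le3$. Increasing the degree of the leaves does not change either conclusion.

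We then consider cells whose walls are polynomial graphs of degree $q$. Each additional degree removes one dimension from the exponent, until $\beta^*$ is reached. For $d=4$ and $\gamma=3$, rectangles, simplices and quadratic walls give $3/8$, $3/7$ and $1/2$. For $q\ge2$ our lower bound is weaker: under a general penalty it concerns the sum of the excess risk and the generalization gap.

Rate guarantees for penalized trees appear in [4,6,8], and for decorated trees in [7]. Empirical risk minimization over the whole boundary class, with no partition, is analyzed in [2,3,9]. Those works do not determine what the shape of the cells costs for smooth boundaries. The closest lower bounds we know are those of Tan, Agarwal and Yu [10], for axis-parallel regression trees whose partition is independent of the responses being averaged, and of Lecué [11], for penalized selection among finitely many classifiers. Our main difficulty is that the same labels choose the partition and fit the leaves, so an ingenious penalty might favor cells in which the noise happens to help. We exclude this by comparing the optimal value of the criterion with its optimal value over nearly correct classifiers, which fluctuates much less.

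## 2 Decorated Partitions

This section fixes the model and the rules under study. Let $X\in[0,1]^d$, $d\ge2$, let $Y\in\{0,1\}$, and put $\eta(x)=\mathbf P\{Y=1\mid X=x\}$. For a classifier $T$, write $\epsilon(T)$ for its error probability and $\hat\epsilon(T)$ for its empirical error on $n$ independent samples. The Bayes error is $\epsilon^*$, and $\lambda$ is Lebesgue measure.

A function has Hölder-$\gamma$ norm at most $L$ if its derivatives of order at most $\lceil\gamma\rceil-1$ are bounded by $L$, and those of top order are Hölder with exponent $\gamma-\lceil\gamma\rceil+1$ and constant $L$. We use the class of [1], with the Hölder constant made explicit.

**Definition 1** *Fix $\gamma\ge1$, $L\ge1$, $c_1\ge2$ and a dyadic integer $m_0$. The class $\mathcal G$ consists of the distributions satisfying*

**A1** (Bounded density): *$X$ has a density bounded by $c_1$.*

**A2** ($\gamma$-regularity): *On each cube of the grid of side $1/m_0$, a Bayes classifier is the indicator of $\{x_i\ge h(x_{-i})\}$ or of its complement, for some coordinate $i$ and some $h$ of Hölder-$\gamma$ norm at most $L$.*

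Fix integers $q,r\ge0$ and $K\ge2d+2$, and a number $B\ge d$. A *wall* is a graph $\{x_i=p(x_{-i})\}$, where $p$ is a polynomial of degree at most $q$ with coefficients in $[-B,B]$. A *$q$-cell* is the intersection of $[0,1]^d$ with one open or closed side of each of at most $K$ walls. Thus the $0$-cells are the axis-parallel rectangles. The $1$-cells are convex, and include every polytope in the cube with at most $K$ facets.

A *decorated partition* $T$ consists of a finite partition $\pi$ of the cube into $q$-cells and a leaf classifier $\mathbf 1\{p_A\ge0\}$ on each $A\in\pi$, where $p_A$ is any polynomial of degree at most $r$. We write $|T|$ for the number of cells and $n_A$ for the number of samples in $A$. No tree structure is required.

**Definition 2** *A penalty assigns to each partition $\pi$ a value $\Delta(\pi)\in[0,\infty]$, finite for some $\pi$. It may depend on $n$, on $X_1,\dots,X_n$ and on the distribution, but not on the labels.*

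The associated rule is

$$T_n\in\operatorname*{arg\,min}_T\ \hat\epsilon(T)+\Delta(\pi).\tag{1}$$

We assume that the minimum is attained, and allow ties to be broken in any measurable way. Infinite values of $\Delta$ confine the search to any desired family of partitions.

The PDCT rule of [1] has this form, as do the size-based and spatially adaptive rules of [4,6]. So does fitting the leaves of a partition supplied by an oracle. A penalty that could see the leaf polynomials could confine the search to a net of the Hölder class, and the partition would then play no role.

The exponents that govern (1) are

$$\beta_q=\frac{\gamma}{2\gamma+d-1-k},\qquad k=\min\{q+1,\ \gamma,\ d-1\}.\tag{2}$$

Here $\beta_0$ is the exponent of [1], and $\beta_q=\beta^*$ exactly when $q+1\ge\min\{\gamma,d-1\}$. Constants below may depend on the parameters fixed in this section, but not on $n$ or the penalty.

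## 3 Lower Bounds for Rectangles and Triangulations

Our main result covers every case in which $\beta_0$ or $\beta_1$ is below $\beta^*$.

**Theorem 1** *Let $q\in\{0,1\}$ and $q+1<\min\{\gamma,d-1\}$. There is $c>0$ such that, for every large $n$, some distribution in $\mathcal G$ has the following property. Given any list of at most $\exp(n^c)$ penalties, with probability at least $1-2/n$, every $T$ that solves (1) for a penalty in the list and has $|T|\le n^{1-\beta_q}$ satisfies*

$$\epsilon(T)-\epsilon^*\ge c\,n^{-\beta_q}(\log n)^{-5/2}.$$

Because the bound is simultaneous over the list, it survives any data-driven choice among those penalties, including cross-validation.

Some restriction on $|T|$ is necessary. A partition can enclose each sample in a cell of negligible volume and leave all other cells empty, after which tie-breaking can imitate any classifier. For dyadic pruning, a mild limit on the initial tree suffices.

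**Corollary 1** *Let $q=0$, $\gamma>1$ and $d\ge3$. The condition on $|T|$ in Theorem 1 can be dropped for prunings of a dyadic tree whose leaves are at most $n/(\log n)^5$ congruent cubes. In particular, for every leaf degree $r$, the PDCT rule of [1] satisfies, for large $n$,*

$$\sup_{\mathcal G}\ \mathbf E\{\epsilon(T_n)\}-\epsilon^*\ge c\,n^{-\gamma/(2\gamma+d-2)}(\log n)^{-5/2}.$$

The hard boundary is a tilted plane for rectangles, and a paraboloid for polytopes. It carries irregular ripples of width $1/m$. Just beneath it lies a layer of thickness about $m^{-(q+1)}$ in which the labels are almost pure noise.

A cell cannot contain much of this layer without crossing many ripples, and then no polynomial fits it. If the layer is instead divided among many cells, each has too little data to determine its label.

## 4 Faster Rates with Curved Walls

We now match Theorem 1 and extend the picture to all $q$. We use an additive square-root penalty, an idea due to [4,5]:

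$$\Delta_0(\pi)=\frac{C_0}{n}\sum_{A\in\pi}\sqrt{(n_A+\log n)\log n},\tag{3}$$

where $C_0$ is a sufficiently large constant.

**Theorem 2** *Let $q\ge0$ and $r\ge\lceil\gamma\rceil-1$, and let $B$ be large enough in terms of $d,\gamma,L$. Let $T_n$ solve (1) with the penalty (3). Uniformly over $\mathcal G$, with probability at least $1-2/n$,*

$$\epsilon(T_n)-\epsilon^*+|\epsilon(T_n)-\hat\epsilon(T_n)|+\frac{|T_n|\log n}{n}=O\big((\log n/n)^{\beta_q}\big),$$

*with one additional factor of $\log n$ when $k=d-1$. For $q=1$ this remains true if the search is confined to triangulations, meaning partitions into simplices that need not meet face to face.*

In the setting of Theorem 1, this rule has $|T_n|\le n^{1-\beta_q}$ with high probability. The two theorems therefore determine the best rate for rectangles, and for triangulations, up to logarithmic factors.

For higher degrees, no penalty improves the exponent of both the first and second quantities in Theorem 2. This statement needs no bound on the number of cells.

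**Theorem 3** *Let $q\ge0$, $q+1<\min\{\gamma,d-1\}$ and $\beta>\beta_q$. For every large $n$ there is a distribution in $\mathcal G$ under which every rule (1) satisfies*

$$\mathbf E\{\epsilon(T_n)-\epsilon^*\}+\mathbf E|\epsilon(T_n)-\hat\epsilon(T_n)|\ge n^{-\beta}.$$

*For the penalty (3), the first term alone is at least $n^{-\beta}$.*

## 5 Conclusions

The leaves and the walls of a decorated partition have different roles. Leaves of high degree approximate the boundary. Walls of high degree let cells follow the boundary closely, so that data on either side can be pooled over long distances. Within the rules (1), and under the size restriction of Theorem 1, rectangles are near-minimax exactly when $\gamma=1$ or $d=2$. Triangulations are near-minimax exactly when $\gamma\le2$ or $d\le3$.

Several questions remain. We have not determined the logarithmic factors. For $q\ge2$, we have not excluded a rule that beats $\beta_q$ while having a larger generalization gap. Walls given by general implicit polynomials, and leaves fitted with a surrogate loss, fall outside our results. We also make no claim that the search in Theorem 2 is computationally efficient.

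## 6 Proofs

Write $D=d-1$, $\ell=\log n$ and $x=(u,x_d)$. The letters $c,C$ denote positive constants that may change from line to line, and $n$ is always large. Let $\mathcal S$ be the class of sets $A\cap\{g=j\}$, where $A$ is a $q$-cell, $g$ is a leaf classifier and $j\in\{0,1\}$. We use three standard facts [14,15].

**(a)** The class $\mathcal S$ has finite VC dimension. It therefore picks out at most $n^C$ subsets of any $n$ points, and has an $n^{-3}$-net of size $n^C$ for the distance $\lambda(S\triangle S')$.

**(b)** For a class of finite VC dimension, with probability at least $1-1/n$, the true and empirical probabilities of all its members satisfy

$$|P(S)-P_n(S)|\le C\sqrt{\min\{P(S),P_n(S)\}\,\ell/n}+C\ell/n.$$

In particular, each of $P(S)$ and $P_n(S)$ is at most twice the other plus $C\ell/n$.

**(c)** If $G$ is the centered sum of $z$ independent signs with means in $[-1/2,1/2]$, then $\mathbf E|G|\ge\sqrt z/2$. This follows from $\mathbf EG^2\ge3z/4$, $\mathbf EG^4\le3(\mathbf EG^2)^2$ and Hölder's inequality.

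Both lower bounds use the following boundaries. Let $h_0:[0,1]^D\to[1/4,1/3]$ have Hölder-$\gamma$ norm at most $1/2$, and put $\phi(x)=x_d-h_0(u)$. Let $\theta=2^{-d-1}$. Fix a smooth function with values in $[0,1]$, compactly supported in $(0,1)^D$ and equal to one on a cube of volume $1-\theta$, its *plateau*.

Divide $[0,1]^D$ into $M=m^D$ cubes $V_b$ of side $1/m$, and let $\psi_b$ be the rescaled copy of this function on $V_b$. For signs $\omega_b\in\{-1,1\}$, set

$$\delta=am^{-\gamma},\qquad h=h_0-\delta\sum_{b:\,\omega_b=1}\psi_b,\qquad g^*=\mathbf 1\{x_d\ge h(u)\}.$$

For a small constant $a$, the norm of $h$ is at most one, so $g^*$ satisfies A2.

Let $W=\{-\delta\le\phi<0\}$. Let $R_b$ be the part of $W$ over the plateau of $\psi_b$, and let $R=\bigcup_bR_b$. Then $2g^*-1=\omega_b$ on $R_b$, and

$$\lambda(R_b)=(1-\theta)\delta/M,\qquad \lambda(W\setminus R)=\theta\delta.$$

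For a set $S$, define $\|S\|=\big(\sum_b\lambda(S\cap R_b)^2\big)^{1/2}$.

**Lemma 1** *The signs can be chosen so that every $q$-cell $A$ and leaf classifier $g$ satisfy*

$$\lambda(A\cap R\cap\{g\ne g^*\})\ge\tfrac12\lambda(A\cap R)-C\sqrt\ell\,\|A\|-n^{-2}.$$

*Proof.* Put $\omega(S)=\sum_b\omega_b\lambda(S\cap R_b)$. For uniformly random signs, Hoeffding's inequality and a union bound give $|\omega(S)|\le C\sqrt\ell\,\|S\|$ throughout the net in (a), with positive probability. Fix such signs.

Both $\omega(S)$ and $\|S\|$ are 1-Lipschitz for the distance in (a). Hence $|\omega(S)|\le C\sqrt\ell\,\|S\|+n^{-2}$ on all of $\mathcal S$. With $A^j=A\cap\{g=j\}$, the volume in the lemma equals $\frac12[\lambda(A\cap R)-\omega(A^1)+\omega(A^0)]$, and $\|A^j\|\le\|A\|$. $\square$

### 6.1 Proof of Theorem 1 and Corollary 1

Here $k=q+1\in\{1,2\}$. With $a_0>0$ a small constant, take

$$h_0(u)=\tfrac14+a_0\sum_{i=1}^Du_i^k,\qquad m=\lceil n^{1/(2\gamma+D-k)}\rceil,\qquad\tau=m^{-k},$$

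and choose the signs by Lemma 1. Then

$$\delta\asymp\sqrt{\tau M/n}\asymp n^{-\beta_q}.\tag{4}$$

Also $M\le n$, and each of $M$, $\tau/\delta$ and $n\tau/M$ grows like a positive power of $n$. The noisy layer is $U=\{-\tau\le\phi<-\delta\}$, on which $g^*=0$.

**Lemma 2** *There is $C_1$ such that every $q$-cell with $\lambda(A\cap U)>C_1\tau/M$ satisfies*

$$\lambda(A\cap W)/\delta\ge2^{1-d}\,\lambda(A\cap U)/\tau.$$

*Proof.* The function $\phi$ is concave. Suppose first that $\sup_A\phi<\tau$. Then $A'=A\cap\{\phi\ge-\tau\}$ is convex, and $|\phi|\le\tau$ on it.

If $k=2$ and $x,x'\in A'$, then

$$a_0|u-u'|^2/4=\phi\big(\tfrac{x+x'}2\big)-\tfrac12\big(\phi(x)+\phi(x')\big)\le2\tau.$$

If $k=1$, then $A$ is a rectangle. Let $u^0$ be the lower corner of its projection. For $x\in A'$,

$$a_0\sum_i(u_i-u_i^0)=\phi(u^0,x_d)-\phi(x)\le2\tau.$$

In both cases the projection of $A'$ has diameter $O(\tau^{1/k})=O(1/m)$. Thus $\lambda(A\cap U)\le C_1\tau/M$.

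We may therefore assume $\sup_A\phi\ge\tau$. By the Brunn–Minkowski inequality,

$$v(t)=\lambda(A\cap\{\phi\ge-t\})^{1/d}$$

is concave on $(-\tau,\infty)$. It is also nonnegative and nondecreasing. Hence $v(\tau)\le2v(0)$ and $v(\tau)-v(0)\le(\tau/\delta)(v(\delta)-v(0))$. It follows that

$$\begin{aligned}\lambda(A\cap U)&\le v(\tau)^d-v(0)^d\le d\,(2v(0))^{d-1}\frac\tau\delta\big(v(\delta)-v(0)\big)\\&\le2^{d-1}\frac\tau\delta\big(v(\delta)^d-v(0)^d\big)=2^{d-1}\frac\tau\delta\,\lambda(A\cap W).\qquad\square\end{aligned}$$

**Large cells.** Call a cell *large* if $\lambda(A\cap U)>C_2\ell\tau/M$, and *small* otherwise. A partition has at most $M/(C_2\ell)$ large cells.

Suppose they cover volume at least $\tau/2$ in $U$. By Lemma 2 they cover at least $2\theta\delta$ in $W$, and hence at least $\theta\delta$ in $R$. Since $\|A\|^2\le(\delta/M)\lambda(A\cap R)$, the Cauchy–Schwarz inequality gives

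$$\sum_{A\text{ large}}\sqrt\ell\,\|A\|\le\delta/\sqrt{C_2}.$$

Summing Lemma 1 over the large cells, and fixing $C_2$ large enough, we obtain

$$\lambda(R\cap\{T\ne g^*\})\ge\theta\delta/2-C\delta/\sqrt{C_2}-1/n\ge\theta\delta/4.\tag{5}$$

**The distribution.** With $c_2>0$ a small constant to be chosen, put

$$s=\frac{5C_2\ell n\tau}{M},\qquad f=\frac1{8\sqrt s},\qquad\sigma=\frac{n\tau}{8\ell},\qquad w=\frac{5c_2n\tau}{\ell^2}.$$

Let $X$ be uniform on $[0,1]^d\cap\{\phi\ge-\tau\}$. Its density there lies between 1 and 2. Let $\eta=(1-f)/2$ on $U$, and $\eta=g^*$ elsewhere. This distribution belongs to $\mathcal G$, and $g^*$ is a Bayes classifier.

Write $I(S)=\{i:X_i\in S\cap U\}$ and $I=I([0,1]^d)$. By (b), with probability at least $1-1/n$, all $S\in\mathcal S$ satisfy

$$\tfrac12n\lambda(S\cap U)-C\ell\le|I(S)|\le4n\lambda(S\cap U)+C\ell.\tag{6}$$

Condition on sample points for which (6) holds. Then $|I|\le5n\tau$, each penalty is fixed, and only the labels indexed by $I$ are random.

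**Small cells.** A *pattern* is a family $\mathcal Z$ of $N\ge1$ disjoint sets of the form $I(S)$, $S\in\mathcal S$, each of size between $\sigma/N$ and $s$. Necessarily $N\ge\sigma/s\asymp M/\ell^2$.

Say that $T$ *exhibits* $\mathcal Z$ if $|I(\{T=1\})|\le w$ and every member of $\mathcal Z$ equals $I(A\cap\{T=0\})$ for some cell $A$ of $T$. This property does not involve the labels. It describes a classifier that is nearly correct on the noisy layer, although its partition breaks that layer into small pieces.

**Lemma 3** *If $c_2$ is small enough, then for each penalty the conditional probability that some solution of (1) exhibits a pattern is at most $\exp(-cM/\ell^3)$.*

*Proof.* For $i\in I$, the signs $\xi_i=2Y_i-1$ are independent with mean $-f$. Write $\xi(Z)=\sum_{i\in Z}\xi_i$. Let $e(T)$ count the samples outside $U$ that $T$ misclassifies. Solving (1) is equivalent to maximizing

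$$n\big[\hat\epsilon(g^*)-\hat\epsilon(T)-\Delta(\pi)\big]=\xi\big(I(\{T=1\})\big)-e(T)-n\Delta(\pi).$$

Let $F(\xi)$ be the supremum of this expression over all $T$, and let $F_{\mathcal Z}(\xi)$ be its supremum over those exhibiting $\mathcal Z$. Discard patterns exhibited by no $T$ of finite penalty. Both functions are then finite.

Suppose $T$ exhibits $\mathcal Z$. For each $Z\in\mathcal Z$ with $\xi(Z)>0$, replace the corresponding leaf by the constant 1. This leaves the penalty unchanged and does not increase $e(T)$. Therefore

$$F(\xi)\ge F_{\mathcal Z}(\xi)+\sum_{Z\in\mathcal Z}\xi(Z)_+.$$

By (c) and $|Z|\le s$, we have $\mathbf E\,\xi(Z)_+\ge\sqrt{|Z|}/4-f|Z|\ge\sqrt{|Z|}/8$. Thus

$$\mathbf EF\ge\mathbf EF_{\mathcal Z}+\sqrt{N\sigma}/8.$$

If a solution exhibits $\mathcal Z$, then $F(\xi)=F_{\mathcal Z}(\xi)$. Since $N\ge\sigma/s$, at least one of the following must then hold:

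$$F\le\mathbf EF-\frac{\sigma}{16\sqrt s},\qquad\qquad F_{\mathcal Z}\ge\mathbf EF_{\mathcal Z}+\frac{\sqrt{N\sigma}}{16}.$$

The first event does not depend on $\mathcal Z$. Changing one label changes $F$ by at most 2, so McDiarmid's inequality bounds its probability by

$$\exp\big(-c\sigma^2/(s|I|)\big)\le\exp(-cM/\ell^3).$$

For the second event we use the convex concentration inequality [15, Theorem 6.10]. It states that a convex $\Lambda$-Lipschitz function of independent $[0,1]$-valued variables exceeds its mean by $t$ with probability at most $\exp(-t^2/(2\Lambda^2))$.

As a function of the labels, $F_{\mathcal Z}$ is a supremum of affine functions whose gradients have Euclidean norm at most $2\sqrt w$. The second event therefore has probability at most

$$\exp\Big(-\frac{N\sigma}{2048\,w}\Big),\qquad\text{where}\quad\frac\sigma w=\frac{\ell}{40c_2}.$$

By (a), there are at most $n^{CN}$ patterns with $N$ members. For small $c_2$, the union over all patterns has probability at most $\sum_{N\ge\sigma/s}n^{-N}\le\exp(-cM/\ell)$. $\square$

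**Completion of the proof.** Since $M$ is at least a fixed power of $n$, a union bound applies Lemma 3 to $\exp(n^c)$ penalties at once. So, with overall probability at least $1-2/n$, (6) holds and no solution exhibits a pattern.

On this event, let $T$ be a solution such that

$$\text{at most }n\tau/\ell^4\text{ cells of }T\text{ meet }U.\tag{7}$$

This holds if $|T|\le n^{1-\beta_q}\asymp n\delta$.

If the large cells cover at least $\tau/2$ in $U$, then (5) gives excess risk at least $\theta\delta/4$, and we are done. Otherwise the small cells cover at least $\tau/2-\delta\ge\tau/3$. We claim that in this case

$$\lambda(U\cap\{T=1\})>c_2\tau/\ell^2.\tag{8}$$

Suppose not. Summing (6) over the cells that meet $U$, and using (7), gives

$$|I(\{T=1\})|\le4c_2n\tau/\ell^2+Cn\tau/\ell^3\le w.$$

By (6) again, the sets $I(A\cap\{T=0\})$ belonging to small cells have size at most $s$ each. Their total size is at least

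$$\tfrac12n\big(\tau/3-c_2\tau/\ell^2\big)-Cn\tau/\ell^3\ge n\tau/7.$$

Order their nonzero sizes as $z_1\ge z_2\ge\cdots$. There are at most $n$ of these, so $\sum_jz_j\le(1+\ell)\max_jjz_j$. Hence $Nz_N\ge\sigma$ for some $N$. The $N$ largest sets then form a pattern exhibited by $T$, a contradiction.

This proves (8). By (4),

$$\epsilon(T)-\epsilon^*\ge fc_2\tau/\ell^2\asymp\ell^{-5/2}\sqrt{\tau M/n}\asymp\ell^{-5/2}n^{-\beta_q},$$

which is Theorem 1.

For the corollary, let the initial cubes have side $1/m_1$, with $m_1^d\le n/\ell^5$. The number of them meeting $U$ is at most

$$Cm_1^D(m_1\tau+1)\le C\big(n\tau/\ell^5+n^{1-1/d}\big).$$

This is $o(n\tau/\ell^4)$, because $\tau\asymp n^{-1/(2\gamma+d-2)}$ and $\gamma>1$. So every pruning satisfies (7). The rule of [1] has $m_1\asymp(n/\ell)^{1/(2\gamma+d-2)}$, and its penalty depends on the data only through node counts. The corollary follows. $\square$

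### 6.2 Proof of Theorem 2

Apply (b) to the sets $\{(x,y):x\in A,\ g(x)\ne y\}$, whose empirical probabilities are at most $n_A/n$. Summing over cells gives $|\epsilon(T)-\hat\epsilon(T)|\le\Delta_0(\pi)/2$ for all $T$, if $C_0$ is large. Writing $\pi_n$ for the partition of $T_n$, we deduce that every $T$ in the search satisfies

$$\epsilon(T_n)-\epsilon^*+\tfrac12\Delta_0(\pi_n)\le\epsilon(T)-\epsilon^*+\tfrac32\Delta_0(\pi).\tag{9}$$

The left side controls all three quantities in the theorem. A second application of (b), together with A1, gives

$$\Delta_0(\pi)\le C\sqrt{\ell/n}\sum_{A\in\pi}\sqrt{\lambda(A)}+C|T|\ell/n.$$

It remains to construct a good $T$. Work in one grid cube $Q$ of A2, and relabel coordinates so that the boundary is $x_d=h(u)$.

For a dyadic subcube $V$ of generation $j$ in the projection of $Q$, let $p_V$ be the Taylor polynomial of $h$ of degree $\lceil k\rceil-1\le q$ at the center of $V$. Since $k\le\gamma$, we have $|h-p_V|\le t_j$ on $V$, where $t_j=C2^{-jk}$. Define the slab

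$$S_V=\{x\in Q:\ u\in V,\ |x_d-p_V(u)|\le3t_j\}.$$

For $k=2$ these slabs have the parabolic scaling familiar from curvelets [12]. If $V'$ is a child of $V$, then $S_{V'}\subset S_V$, because $4t_{j+1}+t_j\le3t_j$.

Stop at generation $J$, and put $m=2^J$. The cells are:

- the parts of $Q$ above and below the initial slab;
- for each child $V'$ of each $V$ of generation less than $J$, the parts of $S_V$ over $V'$ that lie above and below $S_{V'}$;
- the slabs of generation $J$.

Each has at most $2d+2$ walls, with bounded coefficients. On cells of the first two kinds the Bayes classifier is constant, and we use that constant. On the final slabs we use the Taylor polynomial of $h$ of degree $\lceil\gamma\rceil-1$. This gives $\epsilon(T)-\epsilon^*\le Cm^{-\gamma}$.

Generation $j$ contributes $O(2^{jD})$ cells, each of volume $O(2^{-j(D+k)})$. The right side of (9) is therefore at most

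$$C\Big(m^{-\gamma}+\sqrt{\ell/n}\sum_{j=0}^J2^{j(D-k)/2}+m^D\ell/n\Big).$$

Take $m\asymp(n/\ell)^{1/(2\gamma+D-k)}$. The last term is $O(m^{k-2\gamma})=O(m^{-\gamma})$. The middle term is $O(m^{-\gamma})$ if $k<D$, and $O(\ell m^{-\gamma})$ if $k=D$.

When $q=1$, each cell can be cut into a bounded number of relatively open simplices. This changes the estimates only by constant factors. $\square$

### 6.3 Proof of Theorem 3

Now $k=q+1<D$. We first show that a wall cannot stay close to much of the graph of $u_1\cdots u_k$. Comparing real and complex singularity exponents is classical for a single polynomial. We need a uniform statement, and include a proof.

**Lemma 4** *Fix $0<\rho<1$. For real polynomials $p$ in $k$ variables, of degree less than $k$ and with coefficients in a fixed bounded set, and for all $t>0$,*

$$\lambda\{u\in[0,1]^k:\ |u_1\cdots u_k-p(u)|\le t\}\le Ct^\rho.$$

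*Proof.* We may assume that $t$ is small. Put $G(z)=z_1\cdots z_k-p(z)$, and fix $\rho<\rho'<1$.

The function $|z_1\cdots z_k|^{-2\alpha}$ is locally integrable on $\mathbb C^k$ for every $\alpha<1$. The theorem of Demailly and Kollár [16, Main Theorem 0.2(3)] therefore gives the following. If entire functions $G_j$ converge locally uniformly to $z_1\cdots z_k$, then $|G_j|^{-2\rho'}$ converges to $|z_1\cdots z_k|^{-2\rho'}$ in $L^1$ of the unit polydisc.

As $\Lambda\to\infty$, the functions $\Lambda^{-k}G(\Lambda z)$ converge locally uniformly to $z_1\cdots z_k$, uniformly in $p$. So for one fixed $\Lambda\ge2$ the corresponding integrals are bounded uniformly in $p$. By Markov's inequality, the set

$$\Omega(t)=\{z\in\mathbb C^k:\ \max_i|z_i|\le2,\ |G(z)|\le t\}$$

has $2k$-dimensional volume at most $Ct^{2\rho'}$.

To pass to real volume we use the Yomdin–Gromov lemma [17]. For every integer $\nu$, a compact semialgebraic subset of $[0,1]^k$ is a union of images of $C^\nu$ maps on cubes $(0,1)^j$, $j\le k$, whose derivatives up to order $\nu$ are bounded by one. The number of maps is bounded in terms of $k$, $\nu$, and the number and degrees of the defining polynomials. Apply this to the real sublevel set, with $k/(\nu-1)\le\rho'-\rho$. Maps with $j<k$ have null images.

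For each remaining map $\Psi$, divide its domain into cubes $Q$ of side $\varrho\asymp t^{1/(\nu-1)}$. Let $\tilde\Psi$ be the Taylor polynomial of $\Psi$ of degree $\nu-1$ at the center of $Q$. On $Q$, the difference $\Psi-\tilde\Psi$ and its first derivatives are $O(t)$. Hence $|G\circ\tilde\Psi|\le Ct$ on $Q$.

Let $Q'$ be the complex polydisc of radius $\varrho$ with the same center. After rescaling $Q$ to a unit cube, equivalence of norms on polynomials of bounded degree gives $|G\circ\tilde\Psi|\le Ct$ on $Q'$. Also $\tilde\Psi(Q')$ lies within $O(\varrho)$ of $[0,1]^k$. Thus $\tilde\Psi(Q')\subset\Omega(Ct)$.

Let $H$ be the complex Jacobian determinant of $\tilde\Psi$. By Bézout's theorem, each point has at most $\nu^k$ preimages at which $H\ne0$. The area formula then gives $\int_{Q'}|H|^2\le Ct^{2\rho'}$. Equivalence of norms yields $\varrho^k\sup_Q|H|\le Ct^{\rho'}$, and so

$$\lambda(\Psi(Q))\le\varrho^k\big(\sup\nolimits_Q|H|+Ct\big)\le Ct^{\rho'}.$$

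Summing over the $O(t^{-k/(\nu-1)})$ cubes proves the lemma. $\square$

Fix $\beta_q<\beta'<\min\{\beta,1/2\}$, and take

$$m=\lceil n^{\beta'/\gamma}\rceil,\qquad h_0(u)=\tfrac14+a_0u_1\cdots u_k.$$

Let $B'\ge1$ bound the first derivatives of all wall polynomials on the cube. Choose $a_0\le1/(2B')$ small enough for $h_0$ to be admissible, and choose the signs by Lemma 1.

The next bound compares the amount of boundary in a cell with the volume of the cell, in the spirit of Oberlin's affine curvature condition (see [13]).

**Lemma 5** *For every $\zeta>0$ and all large $n$, every $q$-cell satisfies*

$$\|A\|^2\le n^\zeta\delta^2m^{k-D}\lambda(A)+n^{-4}.$$

*Proof.* Put $\alpha_b=\lambda(A\cap R_b)/\delta\le m^{-D}$. Indices with $\alpha_b\le n^{-4}$ contribute at most $n^{-4}$ to $\|A\|^2$ in total.

Fix any other index $b$. There is $y\in[-\delta,0)$ for which $\{u\in V_b:(u,h_0(u)+y)\in A\}$ has measure at least $\alpha_b$. For $0<t\le1/2$, let $\Gamma_u$ be the vertical segment of length $t$ rising from $(u,h_0(u)+y)$. It lies in the unit cube.

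Fix $\rho\in(1/2,1)$ with $8(1-\rho)<\zeta$. We claim that for any wall, the set of $u\in V_b$ for which $\Gamma_u$ meets the wall has measure at most $C_3m^{k-D}t^\rho$, where $C_3\ge1$ is a constant.

For a wall $x_d=p(u)$, meeting it implies $|h_0(u)+y-p(u)|\le t$. Apply Lemma 4 in the first $k$ coordinates, and integrate over the other $D-k$.

For a wall $x_i=p(x_{-i})$ with $i<d$, meeting it implies

$$|u_i-p(u_{-i},h_0(u)+y)|\le B't.$$

The expression inside the absolute value has derivative at least $1/2$ in $u_i$. So the measure is at most $4B'tm^{1-D}$, which proves the claim.

Choose $t$ so that $KC_3m^{k-D}t^\rho=\alpha_b/2$. Then $cn^{-8}\le t\le1/2$. A segment that starts in $A$ and meets none of its walls lies entirely in $A$. Consequently

$$\lambda\big(A\cap(V_b\times[0,1])\big)\ge\alpha_bt/2=c\,\alpha_b^2m^{D-k}t^{1-\rho}\ge n^{-\zeta}\alpha_b^2m^{D-k}.$$

Multiply by $\delta^2$ and sum over $b$. $\square$

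Let $X$ be uniform on the cube, and now put $f=\ell^{-2}$. Give $2\eta-1$ the sign of $2g^*-1$, with magnitude $f$ on $R$ and $f\delta$ elsewhere. This distribution belongs to $\mathcal G$, and $\epsilon^*\ge1/2-f\delta$. Define

$$\Sigma=\sum_{A\in\pi_n}\sqrt{n_A}.$$

We use a ghost sample. Given the $X_i$, draw an independent copy of the labels. The minimum in (1) has the same conditional mean for both copies. For the new labels, one competitor is $\pi_n$ with a majority vote in each cell.

By (c), the sum of the new signs in a cell $A$ has expected absolute value at least $\sqrt{n_A}/4$, since centering at most doubles that expectation. The conditional means of $\Delta(\pi_n)$ are finite and cancel from the comparison. We obtain $\mathbf E\hat\epsilon(T_n)\le1/2-\mathbf E\Sigma/(8n)$, and therefore

$$\mathbf E\{\epsilon(T_n)-\hat\epsilon(T_n)\}\ge\mathbf E\Sigma/(8n)-f\delta.$$

If $\mathbf E\Sigma\ge16nf\delta$, this is at least $f\delta\ge n^{-\beta}$, as required. Otherwise, with probability at least $1/2$,

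$$\Sigma\le32nf\delta.\tag{10}$$

Suppose that (10) holds, and that (b) holds both for cells and for their intersections with $R$. This event has probability at least $1/3$. Call a cell *occupied* if $n_A\ge1$. There are at most $\min\{n,\Sigma\}$ occupied cells, and they contain every sample. Hence

$$\sum_{A\text{ occupied}}\lambda(A\cap R)\ge\tfrac12P_n(R)-C\ell\Sigma/n\ge\tfrac14\lambda(R)-o(\delta)\ge\delta/5.$$

Occupied cells also satisfy $\lambda(A)\le C\ell n_A/n$. Lemma 5 and (10) give

$$\sum_{A\text{ occupied}}\sqrt\ell\,\|A\|\le C\delta\big(n^{1+\zeta}m^{-(2\gamma+D-k)}\big)^{1/2}+\sqrt\ell/n.$$

Since $m^{2\gamma+D-k}\ge n^{\beta'/\beta_q}$, this is $o(\delta)$ when $0<\zeta<\beta'/\beta_q-1$.

Summing Lemma 1 over the occupied cells shows that $T_n$ disagrees with $g^*$ on volume at least $\delta/20$ in $R$. Its expected excess risk is therefore at least $f\delta/60\ge n^{-\beta}$.

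Finally, consider the penalty (3). Apply (9) with $T$ a constant classifier on the trivial partition. With probability at least $1-1/n$, this gives $\Delta_0(\pi_n)\le4f\delta+C\sqrt{\ell/n}$. Since $\Delta_0(\pi_n)\ge C_0\sqrt\ell\,\Sigma/n$ and $\beta'<1/2$, inequality (10) follows. The preceding argument then bounds the excess risk alone. $\square$
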